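\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{A Short Proof of the Characterization of\\
Determinantal Quadratic Polynomials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monic determinantal representations connect real polynomials with semidefinite
programming. Dey and Pillai proved that $f(\x)=\x^TA\x+b^T\x+1$ has a monic
Hermitian determinantal representation exactly when $A$ is negative
semidefinite, or $A-\frac14bb^T$ is negative semidefinite of rank at most $3$.
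Their proof depends on a size reduction theorem of Netzer and Thom. We give a
short proof that needs only the spectral theorem. If $A$ is not negative
semidefinite, then in suitable coordinates all the coefficient matrices of a
representation are positive semidefinite. Their sum has rank at most $2$, and
removing its kernel leaves a representation of size $2$. We also obtain the
symmetric and diagonal versions of the characterization.
\end{abstract}

\section{Introduction}

The subject of this paper is the theorem of Dey and Pillai
\cite[Theorem 4.7]{DP} that describes which real quadratic polynomials
$f(\x)=\x^TA\x+b^T\x+1$ can be written as $\det(I+x_1A_1+\dots+x_nA_n)$ with
Hermitian matrices $A_j$ of some size. There are two families: the polynomials
for which $A$ is negative semidefinite, and those for which $A-\frac14bb^T$ is
negative semidefinite of rank at most $3$. Both families have explicit
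representations, and those of the second have size $2$. The difficulty is to
show that large matrices produce nothing else.

Such representations are studied because they describe feasible sets of
semidefinite programs \cite{RG,HV}, and the quadratic case is implemented in
\cite{CD}. The construction for the first family is classical \cite{RG,BN}. To
exclude further polynomials, Dey and Pillai find one positive semidefinite
matrix of rank $2$ in the span of the $A_j$ and invoke a theorem of Netzer and
Thom \cite[Theorem 2.7]{NT}. That theorem rests on a structure result for spaces
of Hermitian matrices of bounded rank \cite[Proposition 2.6]{NT}. Its proof puts
the matrices in block form, adds a large multiple of the semidefinite one, and
follows the linear dependencies in bordered submatrices as the multiple tends to
infinity. Earlier, Br\"and\'en \cite[Theorem 2.2]{B} had obtained the size
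reduction for shifts of homogeneous hyperbolic polynomials, using rank one
decompositions and the Cauchy--Binet formula.

We show that the structure result is not needed. The sign argument that gives
one semidefinite matrix works on an open set, so it gives a spanning set of them
at no extra cost. Adding these matrices completes the size reduction
(Lemma~\ref{lem:reduce}). The criterion for size $2$ follows by completing a
square (Section~\ref{sec:two}), and together they give the full theorem
(Section~\ref{sec:any}).

The theorems are those of \cite{DP}; only the shorter route is claimed here, and
its ingredients are known. Reading eigenvalues from $f(t\x)$ is
\cite[Proposition 2.1]{NT}. The sign argument, applied to a single vector, is in
\cite[Lemma 4.4]{DP}, and our matrices of size $2$ are those of \cite{DP}. The
closest precedent for the summation step is \cite{B}. There the coefficient
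matrices are also made semidefinite by a change of variables, and Section~3 of
that paper observes, for another purpose, that the rank of a sum of positive
semidefinite matrices is the dimension of the sum of their images. The same
property of semidefinite matrices underlies the description of the faces of a
spectrahedron in \cite{RG}. Statement numbers in \cite{B,DP,NT} refer to the
arXiv versions.

\section{Preliminaries}

Let $\x=(x_1,\dots,x_n)^T$. A \emph{monic determinantal representation} (MDR) of
size $k$ of a polynomial $f\in\R[\x]$ is an identity
\[
 f(\x)=\det(I_k+L(\x)),\qquad L(\x)=x_1A_1+\dots+x_nA_n,
\]
in which the $A_j$ are Hermitian $k\times k$ matrices. The MDR is
\emph{symmetric} if the $A_j$ are real, and \emph{diagonal} if they are diagonal.
We write $P\succeq0$ or $P\preceq0$ when $P$ is positive or negative
semidefinite. Throughout the paper,
\[
 f(\x)=\x^TA\x+b^T\x+1,\qquad W=A-\tfrac14bb^T,
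\]
where $A$ is a real symmetric $n\times n$ matrix and $b\in\R^n$. The matrix $W$
is called $Q/(1,1)$ in \cite{DP}.

We use the following standard consequences of the spectral theorem. The rank of
a Hermitian matrix is the number of its nonzero eigenvalues. A matrix
$P\succeq0$ of rank $r$ factors as $C^*C$, where $C$ has $r$ rows and is real if
$P$ is real. In particular, for such a matrix $u^*Pu=0$ implies $Pu=0$. Finally,
a real quadratic form is a sum of $m$ squares of real linear forms (possibly
zero) if and only if it is positive semidefinite of rank at most $m$.

\section{Representations of size $2$}\label{sec:two}

We first prove the criterion for size $2$
\cite[Theorem 3.3 and Corollary 3.4]{DP}.

\begin{theorem}\label{thm:two}
The polynomial $f$ has an MDR of size $2$ if and only if $W\preceq0$ and
$\rank W\le3$. The same holds for symmetric MDRs with $\rank W\le2$, and for
diagonal MDRs with $\rank W\le1$.
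\end{theorem}

\begin{proof}
For $k=2$, the possible matrices $I_2+L(\x)$ are exactly
\begin{equation}\label{eq:two}
 \begin{bmatrix}
 1+\ell_0+\ell_1 & \ell_2-i\ell_3\\
 \ell_2+i\ell_3 & 1+\ell_0-\ell_1
 \end{bmatrix},
\end{equation}
where $\ell_0,\dots,\ell_3$ are real linear forms in $\x$. The determinant is
$(1+\ell_0)^2-\ell_1^2-\ell_2^2-\ell_3^2$, whereas
$f(\x)=(1+\frac12b^T\x)^2+\x^TW\x$. Comparing linear and then quadratic terms,
we see that the two agree if and only if
\[
 \ell_0=\tfrac12b^T\x\qquad\text{and}\qquad
 -\x^TW\x=\ell_1^2+\ell_2^2+\ell_3^2 .
\]
Such forms exist if and only if $W\preceq0$ and $\rank W\le3$. The matrix
\eqref{eq:two} is real exactly when $\ell_3=0$, which leaves two squares, and
diagonal exactly when $\ell_2=\ell_3=0$, which leaves one.
\end{proof}

The proof is constructive: any expression of $-\x^TW\x$ as a sum of three
squares can be substituted into \eqref{eq:two}.

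\begin{example}
For $f(\x)=1+4x_1+3x_1^2-x_2^2-x_3^2$ we have $W=-I_3$. Taking $\ell_0=2x_1$ and
$\ell_j=x_j$ for $j=1,2,3$ gives
\[
 f(\x)=\det\begin{bmatrix}1+3x_1&x_2-ix_3\\ x_2+ix_3&1+x_1\end{bmatrix}.
\]
\end{example}

\section{Characterization for arbitrary size}\label{sec:any}

\subsection{Reduction to size $2$}

The next lemma is the main step.

\begin{lemma}\label{lem:reduce}
Suppose that $A$ is not negative semidefinite. If $f$ has a (symmetric) MDR,
then it has a (symmetric) MDR of size $2$.
\end{lemma}

\begin{proof}
Let $f(\x)=\det(I_k+L(\x))$; here $k\ge2$ because $A\ne0$. If $\x\in\R^n$ and
$L(\x)$ has eigenvalues $\lambda_1,\dots,\lambda_k$, then
\begin{equation}\label{eq:eig}
 \prod_{i=1}^k(1+\lambda_it)=f(t\x)=1+(b^T\x)\,t+(\x^TA\x)\,t^2 .
\end{equation}
Comparing degrees in $t$ gives $\rank L(\x)\le2$. If $\x^TA\x>0$, there are
exactly two nonzero eigenvalues and their product is positive, so
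$L(\x)\succeq0$ or $L(-\x)\succeq0$.

The set $\{\x\in\R^n:\x^TA\x>0\}$ is open and nonempty, so it contains a basis
$v_1,\dots,v_n$ of $\R^n$. Replacing $v_j$ by $-v_j$ where necessary, we have
$L(v_j)\succeq0$ for every $j$. Put
\[
 K=\ker L(v_1+\dots+v_n).
\]
By the rank bound, $\dim K\ge k-2$. For $u\in K$, the nonnegative numbers
$u^*L(v_j)u$ add up to zero. Hence $L(v_j)u=0$ for every $j$, and by linearity
$L(\x)u=0$ for every $\x$.

Choose a unitary matrix $U$ whose last $k-2$ columns lie in $K$. If the $A_j$
are real, $U$ can be chosen real. The last $k-2$ columns of the Hermitian matrix
$U^*L(\x)U$ vanish, and therefore so do its last $k-2$ rows. Its upper left
$2\times2$ block $L_0(\x)$ thus satisfies $f(\x)=\det(I_2+L_0(\x))$.
\end{proof}

\subsection{Quadratic polynomials that have an MDR}

We can now prove the main theorem, together with its symmetric counterpart.

\begin{theorem}[Dey and Pillai]\label{thm:main}
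The polynomial $f(\x)=\x^TA\x+b^T\x+1$ has an MDR if and only if at least one of
the following holds:
\begin{enumerate}
\item $A\preceq0$;
\item $W=A-\frac14bb^T\preceq0$ and $\rank W\le3$.
\end{enumerate}
In the first case there is a symmetric MDR of size $1+\rank A$, and in the
second there is an MDR of size $2$. The same statements hold for symmetric MDRs,
with $\rank W\le2$ in the second condition.
\end{theorem}

\begin{proof}
If $A\preceq0$, write $-A=C^TC$ with $C\in\R^{r\times n}$ and $r=\rank A$. Then
\[
 \det\begin{bmatrix}I_r&C\x\\ (C\x)^T&1+b^T\x\end{bmatrix}
 =1+b^T\x-\x^TC^TC\x=f(\x)
\]
is a symmetric MDR of size $r+1$. Otherwise, by Lemma~\ref{lem:reduce}, $f$ has
a (symmetric) MDR if and only if it has one of size $2$. By
Theorem~\ref{thm:two}, this is equivalent to the second condition, with the
corresponding rank bound.
\end{proof}

\begin{remark}
The summation argument also proves the theorem of Netzer and Thom in every
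degree. Suppose that $p(\x)=\det(I_k+L(\x))$ has degree $d\ge1$, and that
$\{\x:I_k+L(\x)\succeq0\}$ contains a cone with vertex $0$ and nonempty
interior. For $\x$ in this cone, $I_k+tL(\x)\succeq0$ for all $t>0$, so
$L(\x)\succeq0$. The cone contains a basis of $\R^n$, and comparing degrees as
in \eqref{eq:eig} gives $\rank L(\x)\le d$ for all $\x$. The rest of the proof
of Lemma~\ref{lem:reduce}, with $d$ in place of $2$, gives an MDR of size $d$.
\end{remark}

\begin{example}
Let $f(\x)=(1+cx_1)^2-x_1^2-\dots-x_n^2$ with $c\in\R$, so that $W=-I_n$ and
$A=\diag(c^2-1,-1,\dots,-1)$. If $|c|>1$, then $f$ has an MDR exactly when
$n\le3$, and a symmetric one exactly when $n\le2$; compare
\cite[Example 3.6]{NT}. If $|c|\le1$, then $f$ has a symmetric MDR for every
$n$, but no MDR of size $2$ when $n\ge4$. Thus the hypothesis on $A$ in
Lemma~\ref{lem:reduce} cannot be dropped.
\end{example}

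We finish with the diagonal case \cite[Corollary 4.10]{DP}.

\begin{corollary}
The polynomial $f$ has a diagonal MDR of some size if and only if $W\preceq0$
and $\rank W\le1$.
\end{corollary}

\begin{proof}
A diagonal MDR is a factorization $f=\prod_{i=1}^k(1+m_i)$ with real linear
forms $m_i$. Since $\deg f\le2$, at most two of the $m_i$ are nonzero. After
deleting or inserting factors equal to $1$ we have $k=2$, and
Theorem~\ref{thm:two} applies.
\end{proof}

\section{Conclusion}

We have proved the characterization of determinantal quadratic polynomials, for
Hermitian, symmetric and diagonal representations of every size, from the
spectral theorem alone. The size reduction, previously imported from a theorem
on spaces of matrices of bounded rank, comes down to one fact: a vector
annihilated by a sum of positive semidefinite matrices is annihilated by each
summand. The rest of the proof is the evaluation of two explicit determinants.

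\end{document}
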